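# A Short Convergence Proof for Optimal Transport Weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** Causal Optimal Transport (Dunipace, 2021) reweights a treatment group to minimize its Sinkhorn divergence from the full sample. Its main theorem asserts that the weighted group converges to the covariate distribution, and that the expected transport cost converges at a root-$n$ rate. We give an elementary proof of the convergence, together with a dimension-free $1/n$ bound on the Sinkhorn divergence. The proof needs no smoothness of the cost and no empirical process theory. The theorem cannot be proved exactly as stated: the convergence requires a positive definite kernel, and the rate for the undebiased cost can fail even in a randomized trial. We identify the term responsible and recover that rate for regular designs. We also show that the accompanying claim of semiparametric efficiency is false.

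## 1 Introduction

Weighting a treatment group by its inverse propensity scores makes its covariates resemble those of the population. Because these scores are rarely known, several methods choose the weights by minimizing a discrepancy between distributions, such as the energy distance (Huling and Mak, 2020). Causal Optimal Transport (COT), introduced by Dunipace (2021), uses the Sinkhorn divergence.

The theory of COT rests on Theorem 1 of that paper. For the weighted group $w$, the full sample $a$ and the population $\alpha$, it asserts that

$$w\rightharpoonup\alpha \tag{I}$$

and

$$\mathbb E\{\mathrm{OT}_\lambda(w,a)-\mathrm{OT}_\lambda(\alpha,\alpha)\}=O(n^{-1/2}). \tag{II}$$

The argument given there imports two substantial results. One is that the Sinkhorn divergence metrizes weak convergence (Feydy et al., 2019). The other is a sample complexity bound built on derivative estimates and empirical processes (Genevay et al., 2019; Mena and Niles-Weed, 2019).

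Our proof uses neither. From $\log t\le t-1$ we derive a deterministic inequality: in a suitable Hilbert norm, the error of COT is at most a constant times the errors of two sample means. The law of large numbers then gives (I), and a variance calculation gives a rate.

Our statement differs from the original because the original is false. Assertion (I) needs the kernel $e^{-c/\lambda}$ to be positive definite. This holds for the squared Euclidean cost and is implicit in the appeal to Feydy et al. Assertion (II) fails even with that condition and with perfect overlap. We therefore prove the general rate for the Sinkhorn divergence, and prove (II) under further conditions.

Section 2 fixes the setting and Section 3 states the results. Section 4 relates them to earlier work, and Section 5 lists what is left undecided. Proofs are in Appendix A, where A.1 contains the whole proof of the main theorem.

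## 2 Setup

### 2.1 Data and estimand

We observe $n$ iid copies of $(X,Z,Y)$, with covariates $X\sim\alpha$ in $\mathcal X\subseteq\mathbb R^d$, a binary treatment $Z$ and outcome $Y=Y(Z)$. Let $a=n^{-1}\sum_i\delta_{X_i}$. Given weights that sum to one in each group, the effect $\tau=\mathbb E\{Y(1)-Y(0)\}$ is estimated by $\hat\tau=\sum_i w_i(2Z_i-1)Y_i$.

The cost is $c=d_{\mathcal X}^p$ for a metric $d_{\mathcal X}$ and some $p\ge1$. We write $\mu(\phi)=\int\phi\,d\mu$, and $\mu/h$ denotes the measure with density $1/h$ relative to $\mu$.

### 2.2 Overlap

COT weights the two groups separately, so we fix a group $z$ and put $e(x)=\mathbb P(Z=z\mid X=x)$. Of the usual identifying assumptions, convergence requires only the following.

**Assumption 1.** $e(X)>0$ almost surely.

The inverse propensity measure and its self-normalized version are

$$\tilde w=\frac1n\sum_{i:Z_i=z}\frac{\delta_{X_i}}{e(X_i)},\qquad w^\star=\frac{\tilde w}{\tilde w(\mathcal X)}.$$

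## 3 Causal Optimal Transport

### 3.1 Problem formulation

For probability measures $\mu,\nu$ and a penalty $\lambda>0$, let

$$\mathrm{OT}_\lambda(\mu,\nu)=\inf_q\iint(c+\lambda\log q)\,q\,d\mu\,d\nu,$$

where $q$ ranges over the densities, relative to $\mu\otimes\nu$, of couplings of $\mu$ and $\nu$. The Sinkhorn divergence is

$$S_\lambda(\mu,\nu)=\mathrm{OT}_\lambda(\mu,\nu)-\tfrac12\mathrm{OT}_\lambda(\mu,\mu)-\tfrac12\mathrm{OT}_\lambda(\nu,\nu).$$

This is the definition Dunipace (2021) uses for general measures. The discrete entropy penalty in that paper differs by marginal entropies, which cancel in $S_\lambda$.

The COT measure $w$ is any measurable choice of minimizer of $S_\lambda(\cdot,a)$ over probability measures on $\{X_i:Z_i=z\}$. One may also impose finitely many balancing constraints $|(w-a)(B_l)|\le\delta_l$. If no measure is feasible, $w$ may be any probability measure on $\mathcal X$.

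### 3.2 Convergence

Let $G_n$ be the event that the group is nonempty and $w^\star$ satisfies the constraints.

**Assumption 2.** $\mathbb P(G_n)\to1$.

**Assumption 3.** $\mathcal X$ is compact, $c$ is continuous, and $k=e^{-c/\lambda}$ satisfies $\iint k\,d\sigma\,d\sigma>0$ for every nonzero finite signed measure $\sigma$.

Assumption 2 is the property that the original proof draws from its condition on the tolerances. Without constraints, $\mathbb P(G_n^c)$ is exponentially small. Assumption 3 holds for the squared Euclidean cost on any compact set, since a Gaussian has a positive Fourier transform. The original paper takes $c$ to be Lipschitz, which for that cost already forces a bounded domain.

Write $K\sigma(x)=\int k(x,y)\,d\sigma(y)$. Each probability measure $\mu$ has a unique positive continuous scaling function $h_\mu$ with

$$h_\mu=K(\mu/h_\mu). \tag{1}$$

Its potential is $f_\mu=-\lambda\log h_\mu$.

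**Theorem 1.** *Fix $\lambda$ and let Assumptions 1–3 hold. Then $w\rightharpoonup\alpha$ in probability, and almost surely if there are no constraints. Further, with $\varepsilon_n=n^{-1}\mathbb E\{1/e(X)\}+\mathbb P(G_n^c)$,*

$$\mathbb E\,S_\lambda(w,\alpha)+\mathbb E\,S_\lambda(w,a)\le C\varepsilon_n, \tag{2}$$

$$\Big|\mathbb E\{\mathrm{OT}_\lambda(w,a)-\mathrm{OT}_\lambda(\alpha,\alpha)\}-\mathbb E\{(w-a)(f_\alpha)\}\Big|\le C\varepsilon_n. \tag{3}$$

*The constant $C$ depends only on $\lambda$ and $\max c$.*

The Sinkhorn divergence behaves like a squared distance. So (2) says that $w$ approaches $\alpha$ at the root-$n$ rate whenever $\varepsilon_n=O(1/n)$. By (3), assertion (II) is then equivalent to root-$n$ balance, in expectation, of the single function $f_\alpha$. The proof is in Appendix A.1.

Convergence also holds with a shrinking penalty or unbounded covariates.

**Proposition 1.** *Let Assumptions 1–2 hold, and let $\lambda_n\in(0,\bar\lambda]$ be any sequence. Suppose that Assumption 3 holds for all $\lambda\in(0,\bar\lambda]$, or that $c=|x-y|^2$ on $\mathbb R^d$ and $\mathbb E|X|^2<\infty$. Then $w\rightharpoonup\alpha$ in probability.*

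Thus (I) needs neither subgaussian tails nor a limit on how fast the penalty vanishes. See Appendix A.2.

### 3.3 The undebiased cost

We first give two settings in which (II) is true.

**Theorem 2.** *Fix $\lambda$. Assertion (II) holds in each of the following cases.*

*(a) Assumptions 1 and 3 hold, $\alpha$ has finite support, and $\mathbb P(G_n^c)=O(n^{-1/2})$.*

*(b) The cost is $|x-y|^2$, and $\mathcal X$ is a finite disjoint union of compact, possibly degenerate, boxes. For some $b,D>0$, we have $\mathbb P(|X-x|\le t,\,Z=z)\ge bt^D$ for all $x\in\mathcal X$ and $0<t\le1$. Any constraints have $B_l\in C^\infty(\mathbb R^d)$ and $\delta_l\ge1/n$.*

*In case (b), the left side of (II) is $O(1/n)$.*

Case (b) allows both discrete and continuous covariates. It includes every design on such a set with density and propensity score bounded below. The next result shows that hypotheses beyond the original ones are unavoidable.

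**Proposition 2.** *Each of the following occurs for some design with compact $\mathcal X$, a smooth Lipschitz cost, fixed $\lambda$, $0<e<1$ and no constraints. These designs satisfy the hypotheses of Theorem 1 of Dunipace (2021).*

*(a) The cost is $|x-y|^4$, $e\equiv1/2$, and (I) fails.*

*(b) The cost is $|x-y|^2$ and (II) fails.*

*(c) Assumption 3 holds, $e\equiv1/2$, and (II) fails.*

These two results are proved in Appendices A.3 and A.4.

### 3.4 Statistical inference

Theorem 2 of Dunipace (2021) claims that $\sqrt n(\hat\tau-\tau)$ is asymptotically normal with the efficient variance $V_{\mathrm{opt}}$ of Hahn (1998). Its additional hypotheses are met when the outcomes have finite variance and $S_\lambda(w,a)=o_p(n^{-1/2})$.

**Proposition 3.** *Let $X\sim\mathrm{Unif}[0,1]$, $Z\sim\mathrm{Bern}(2/3)$ and $Y(1)\sim N(0,1)$ be independent, and let $Y(0)=0$. Use the squared Euclidean cost, a fixed $\lambda$ and no constraints. Then $\sqrt n(\hat\tau-\tau)$ does not converge in law to $N(0,V_{\mathrm{opt}})$.*

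By (2), this design meets those hypotheses, so the efficiency claim is false. The reason, given in Appendix A.5, is that the exact minimizer cannot be close to uniform.

## 4 Connections to Existing Work

**Balancing weights.** Comparing the minimizer with inverse propensity weights is the strategy of Huling and Mak (2020) and Dunipace (2021), and we keep it. The original proof of (II) treats $\mathrm{OT}_\lambda(w,w)$ and $\mathrm{OT}_\lambda(w,a)$ as interchangeable. To first order their difference is $(w-a)(f_\alpha)$, the term isolated in (3).

**Kernel norms.** The change of variables $\mu\mapsto\mu/h_\mu$ goes back to Feydy et al. (2019), and the first inequality of Lemma 1(a) is due to Séjourné et al. (2019). Lavenant et al. (2024) and Kokot and Luedtke (2025) relate $S_\lambda$ to kernel norms by differentiating the potentials with the implicit function theorem. Our simplification is Lemma 1(b). It gives a global quadratic bound from one explicit coupling, obtained by double centering a kernel. Repairing the marginals of an approximate coupling is similar in spirit to the rounding step of Altschuler et al. (2017).

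**Sample complexity.** For unweighted samples, del Barrio et al. (2022) proved the $1/n$ rate of the Sinkhorn divergence. Rigollet and Stromme (2022) obtained dimension-free rates for entropic transport without empirical processes, using strong concavity of the dual.

**Other tools.** The contraction argument for (1) is classical (Franklin and Lorenz, 1989). Appendix A.2 uses the shadow coupling of Eckstein and Nutz (2021) and the block coupling of Carlier et al. (2017). Appendix A.3 follows a standard route to positive quadrature rules (Mhaskar et al., 2001). The reweighting in Appendix A.5 is a step of the algorithm of Blahut (1972).

## 5 Summary and Remarks

One deterministic inequality reduces the convergence of COT to the convergence of two sample means. It also shows why a small Sinkhorn divergence does not by itself control the undebiased cost.

Our rates are for compact domains, and their constants grow exponentially in $1/\lambda$. On unbounded domains we prove only convergence, and only for the squared Euclidean cost. We also do not decide whether (II) holds for that cost when $e$ is bounded below and $\alpha$ is arbitrary.

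## Appendix A: Proofs

When $\lambda$ is fixed, we replace $c$ by $c/\lambda$, take $\lambda=1$ and drop the subscript.

### A.1 Proof of Theorem 1

Let $\kappa=\min k>0$. In this subsection, constants $C$ depend only on $\kappa$. Give signed measures the inner product $\langle\sigma,\sigma'\rangle=\iint k\,d\sigma\,d\sigma'$. Since $0<k\le1$ and $K\sigma(x)=\langle\delta_x,\sigma\rangle$,

$$\|K\sigma\|_\infty\le\|\sigma\|\le\|\sigma\|_{\mathrm{TV}}. \tag{4}$$

**Scaling functions.** The derivative of the map $f\mapsto-\log K(e^f\mu)$ is minus a Markov kernel whose rows all dominate $\kappa e^f\mu/\mu(e^f)$. The map therefore contracts the oscillation norm on $C(\mathcal X)/\mathbb R$ by the factor $1-\kappa$, and so fixes exactly one class. Adding $t$ to $f$ subtracts $t$ from its image, so exactly one function $f$ is fixed. Then $h_\mu=e^{-f}$ solves (1).

Put $\xi_\mu=\mu/h_\mu$. By (1), $\|\xi_\mu\|=1$. Hence $h_\mu\le1$ by (4), and then $h_\mu\ge\kappa$ by (1).

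**A two-sided bound.** For positive continuous $g,h$, set

$$r(x,y)=\frac{k(x,y)}{g(x)h(y)},\qquad L=1-\langle\mu/g,\nu/h\rangle-\mu(\log g)-\nu(\log h).$$

A coupling density $q$ has objective value $L+\iint\{q\log(q/r)-q+r\}\,d\mu\,d\nu$. Applying $\log t\le t-1$ to $r/q$ and to $q/r$ places this integrand between $0$ and $(q-r)^2/r$. So, for every coupling density $q$,

$$L\le\mathrm{OT}(\mu,\nu)\le L+\iint\frac{(q-r)^2}{r}\,d\mu\,d\nu. \tag{5}$$

We measure distance from a probability measure $\rho$ by $N_\rho(\mu)=\|(\mu-\rho)/h_\rho\|$.

**Lemma 1.** *For probability measures $\mu,\nu,\rho$:*

*(a) $\|\xi_\mu-\xi_\nu\|^2\le2S(\mu,\nu)$ and $N_\rho(\mu)\le C\|\xi_\mu-\xi_\rho\|$.*

*(b) Both $|\mathrm{OT}(\mu,\nu)-\mu(f_\rho)-\nu(f_\rho)|$ and $S(\mu,\nu)$ are at most $C\{N_\rho(\mu)^2+N_\rho(\nu)^2\}$.*

*Proof.* (a) If $\nu=\mu$ and $g=h=h_\mu$, then $r$ is itself a coupling density, and (5) gives $\mathrm{OT}(\mu,\mu)=2\mu(f_\mu)$. Taking $g=h_\mu$ and $h=h_\nu$ in (5) now gives

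$$S(\mu,\nu)\ge1-\langle\xi_\mu,\xi_\nu\rangle=\tfrac12\|\xi_\mu-\xi_\nu\|^2.$$

Next, $(\mu-\rho)/h_\rho=\xi_\mu-\xi_\rho+(1/h_\rho-1/h_\mu)\mu$. By (4), the last term has norm at most $\kappa^{-2}\|h_\mu-h_\rho\|_\infty\le\kappa^{-2}\|\xi_\mu-\xi_\rho\|$.

(b) Take $g=h=h_\rho$, so that $r\ge\kappa$. Let $\sigma=(\mu-\rho)/h$, $\sigma'=(\nu-\rho)/h$ and $\eta=\max(\|\sigma\|,\|\sigma'\|)$. We have $\langle\sigma,\xi_\rho\rangle=\sigma(h)=0$, and likewise for $\sigma'$. Hence

$$L=\mu(f_\rho)+\nu(f_\rho)-\langle\sigma,\sigma'\rangle.$$

The marginals of $r$ are $\int r\,d\nu(y)=1+K\sigma'(x)/h(x)$ and $\int r\,d\mu(x)=1+K\sigma(y)/h(y)$. Therefore

$$q(x,y)=r(x,y)-\frac{K\sigma'(x)}{h(x)}-\frac{K\sigma(y)}{h(y)}+\langle\sigma,\sigma'\rangle$$

integrates to one in each variable.

If $\eta\le\kappa^2/3$, then $|q-r|\le3\eta/\kappa\le r$. Thus $q$ is a coupling density, and (5) yields

$$|\mathrm{OT}(\mu,\nu)-\mu(f_\rho)-\nu(f_\rho)|\le\eta^2+9\kappa^{-3}\eta^2.$$

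If $\eta>\kappa^2/3$, the left side is at most $2\log(1/\kappa)\le C\eta^2$, because $\mathrm{OT}$ and $f_\rho$ take values in $[0,\log(1/\kappa)]$. The bound for $S$ follows, since the linear terms of its three summands cancel. ∎

**Lemma 2.** *Let $w,v,a,\rho$ be probability measures and let $t>0$. Then $N_\rho(v)\le CN_\rho(tv)$. If $S(w,a)\le S(v,a)$, then also*

$$N_\rho(w)\le C\{N_\rho(tv)+N_\rho(a)\}.$$

*Proof.* We have $|t-1|=|\langle(tv-\rho)/h_\rho,\xi_\rho\rangle|\le N_\rho(tv)$ and $N_\rho(v)\le N_\rho(tv)+|t-1|/\kappa$. This proves the first claim. For the second, Lemma 1 gives

$$N_\rho(w)\le C\{\|\xi_w-\xi_a\|+\|\xi_a-\xi_\rho\|\}\le C\{S(v,a)^{1/2}+S(a,\rho)^{1/2}\}\le C\{N_\rho(v)+N_\rho(a)\}.\qquad∎$$

*Proof of Theorem 1.* Write $N=N_\alpha$. On $G_n$ we have $S(w,a)\le S(w^\star,a)$, so Lemma 2 gives

$$N(w)\le C\{N(\tilde w)+N(a)\}. \tag{6}$$

Complete the signed measures to a separable Hilbert space. In it, $\tilde w/h_\alpha$ and $a/h_\alpha$ are averages of $n$ iid vectors with mean $\xi_\alpha$. The summands have norms at most $\mathbb 1(Z_i=z)/\{\kappa e(X_i)\}$ and $1/\kappa$, which are integrable. By the strong law of large numbers in Hilbert space, the right side of (6) tends to zero almost surely.

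The function $N$ is weakly continuous on the compact set of probability measures and vanishes only at $\alpha$. This proves convergence in probability. Without constraints, $G_n$ almost surely holds for all large $n$, so the convergence is almost sure.

Adding variances gives $\mathbb EN(\tilde w)^2\le\mathbb E\{1/e(X)\}/(\kappa^2n)$ and $\mathbb EN(a)^2\le1/(\kappa^2n)$. Off $G_n$ we use $N(w)\le2/\kappa$. Thus $\mathbb E\{N(w)^2+N(a)^2\}\le C\varepsilon_n$. Lemma 1(b) with $\rho=\alpha$ now gives (2). It also gives (3), because $\mathrm{OT}(\alpha,\alpha)=2\alpha(f_\alpha)=2\mathbb E\,a(f_\alpha)$. ∎

### A.2 Proof of Proposition 1

The function $\mathrm{OT}_\lambda^{1/p}$ is 1-Lipschitz in each argument for the Wasserstein distance $W_p$. To see this, take a coupling $(U,V)$ and attach $U'$, optimally coupled to $U$ and conditionally independent of $V$ given $U$. Replacing $U$ by $U'$ does not increase the mutual information, and Minkowski's inequality controls the cost.

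By the strong law, $a$ and $w^\star$ converge to $\alpha$ in $W_p$ almost surely. Also $\mathrm{OT}_{\lambda_n}(a,a)\le\iint c\,da\,da$ stays bounded. Hence $S_{\lambda_n}(w^\star,a)\to0$ almost surely.

Let $\mu_n=w$ on $G_n$ and $\mu_n=a$ otherwise, and fix a sample path on which these limits hold. Then $\limsup S_{\lambda_n}(\mu_n,a)\le0$, and it suffices to show $\mu_n\rightharpoonup\alpha$. Passing to subsequences, we may assume $\lambda_n\to\lambda$.

**Case $\lambda=0$.** Partition $\mathcal X$ into cells of diameter at most $\eta$, using finitely many cells in the compact case and congruent cubes in $\mathbb R^d$. Couple a measure $\mu$ with itself independently within each cell. This gives $\mathrm{OT}_{\lambda_n}(\mu,\mu)\le\eta^p+\lambda_nH(\mu)$, where $H$ is the entropy of the cell masses.

We have $H(\mu)\le C_\eta\{1+W_p^p(\mu,\alpha)\}$. This is trivial for a finite partition. For cubes $Q$, bound $H$ by the cross entropy with weights proportional to $e^{-\operatorname{dist}(0,Q)^2}$. Consequently

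$$W_p^p(\mu_n,a)\le\mathrm{OT}_{\lambda_n}(\mu_n,a)\le o(1)+\eta^p+C_\eta\lambda_n\{1+W_p^p(\mu_n,a)\}.$$

Let $n\to\infty$ and then $\eta\to0$.

**Case $\lambda>0$.** Let $K_n$ be the kernel operator at $\lambda_n$. Apply Lemma 1(a) on the finite set of sample points. It gives positive measures $\xi_n,\zeta_n$ of unit norm with

$$\mu_n=(K_n\xi_n)\xi_n,\qquad a=(K_n\zeta_n)\zeta_n,\qquad\|\xi_n-\zeta_n\|\to0.$$

Unit norm bounds the mass of every unit cube, uniformly in $n$. Along a subsequence, therefore, $\xi_n$ and $\zeta_n$ have vague limits $\xi$ and $\zeta$. Moreover $K_n\xi_n\to K\xi$ and $K_n\zeta_n\to K\zeta$ locally uniformly, where in $\mathbb R^d$ the Gaussian decay controls distant cubes.

By (4), $K\xi=K\zeta$. This forces $\xi=\zeta$, either by Assumption 3 or by taking Fourier transforms of tempered distributions. So $\mu_n$ has the same vague limit as $a$, namely $\alpha$. Since $\alpha$ is a probability measure, the convergence is weak. ∎

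### A.3 Proof of Theorem 2

(a) All norms are equivalent for measures on a finite set, so $|(w-a)(f_\alpha)|\le C\{N(w)+N(a)\}$ on $G_n$. Now apply (6) and (3).

(b) Rescale $x$ so that $k=e^{-|x-y|^2}$. Let $m=\lfloor n^{1/(6D(D+1))}\rfloor$ and $t=m^{-3D-3}$, so that $t^D\ge n^{-1/2}$. Apply Chernoff's bound on a $t/2$-net of $\mathcal X$. For some $b'>0$, with probability $1-O(1/n)$, every ball centered in $\mathcal X$ with radius $s\in\{t,m^{-3}\}$ contains at least $b'ns^D$ units of group $z$. We work on this event with $n$ large. Its complement contributes $O(1/n)$ to (II).

**Matching moments.** We claim that some positive measure $\tilde v$ on the group satisfies $(\tilde v-a)(P/h_a)=0$ for all polynomials $P$ of degree at most $2m$. If not, Farkas' lemma gives such a $P$ that is nonnegative on the group and has $a(P/h_a)<0$. Scale it so that $\max_{\mathcal X}|P|=1$.

By Markov's polynomial inequality, $P$ is $Cm^2$-Lipschitz on each box. Hence $P\ge-Cm^2t>-1$ on $\mathcal X$. So $P$ equals $1$ somewhere, and is at least $1/2$ within distance $m^{-3}$ of that point. This gives $a(P/h_a)\ge b'm^{-3D}/2-Cm^2t/\kappa>0$, a contradiction.

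The measure $(\tilde v-a)/h_a$ has total variation at most $2/\kappa$, as is seen by taking $P=1$. It annihilates the degree-$m$ Taylor polynomial of $e^{-u}$ evaluated at $u=|x-y|^2$. Therefore $N_a(\tilde v)^2\le C^{m+1}/(m+1)!$. By Lemma 2, the normalization $v$ of $\tilde v$ has $N_a(v)\le Ce^{-m}$.

**Balancing smooth functions.** Suppose that $\|\sigma\|\le Ce^{-m}$ and $\|\sigma\|_{\mathrm{TV}}\le2/\kappa$. The squared norm $\|\sigma\|^2$ is a constant multiple of $\int|\hat\sigma(\omega)|^2e^{-|\omega|^2/4}d\omega$. For $\phi\in C_c^\infty(\mathbb R^d)$ and $R=m^{1/3}$, Fourier inversion and Cauchy–Schwarz give

$$|\sigma(\phi)|\le Ce^{R^2/8-m}\|\phi\|_{L^2}+C\int_{|\omega|>R}|\hat\phi|=O(n^{-2}). \tag{7}$$

The constant depends only on the support of $\phi$ and on bounds for finitely many of its derivatives.

Fix a smooth cutoff $\chi$ equal to one on $\mathcal X$. The measure $\xi_a$ has mass in $[1,1/\kappa]$. So on the support of $\chi$, the function $h_a=K\xi_a$ is bounded below and has bounded derivatives, uniformly in the sample.

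Applying (7) with $\sigma=(v-a)/h_a$ and $\phi=\chi h_aB_l$ shows that $v$ is feasible. Lemma 2 with $\rho=a$ then gives $N_a(w)\le Ce^{-m}$. Applying (7) with $\sigma=(w-a)/h_a$ and $\phi=\chi h_af_a$ gives $(w-a)(f_a)=O(n^{-2})$.

Lemma 1(b) with $\rho=a$ now yields $\mathrm{OT}(w,a)=\mathrm{OT}(a,a)+O(n^{-2})$. With $\rho=\alpha$ it yields $\mathbb E\,\mathrm{OT}(a,a)=\mathrm{OT}(\alpha,\alpha)+O(1/n)$. ∎

### A.4 Proof of Proposition 2

Throughout, $z=1$.

**(a)** Let $\alpha$ put masses $\frac14,\frac12,\frac14$ on $\mathcal X=\{-1,0,1\}$. Then $\mathrm{OT}_\lambda(\delta_0,\alpha)=1/2$, while $\mathrm{OT}_\lambda(\alpha,\alpha)\to\iint c\,d\alpha\,d\alpha=5/2$ as $\lambda\to\infty$. Fix $\lambda$ with $S_\lambda(\delta_0,\alpha)<0$.

The function $S_\lambda$ is continuous by the first paragraph of A.2. Almost surely, $S_\lambda(w,a)\le S_\lambda(\delta_0,a)$ for large $n$, and the right side has a negative limit. But (I) would force $S_\lambda(w,a)\to0$.

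**(b)** Let $\alpha$ be uniform on the unit circle and $\lambda=1$. Then $K\alpha$ is a constant $\beta$, and $\mathrm{OT}(\alpha,\alpha)=-\log\beta$. Put $J(\mu)=\log\beta-\alpha(\log K\mu)$. Taking $g=1$ and $h=Kw$ in (5) gives

$$\mathrm{OT}(w,a)-\mathrm{OT}(\alpha,\alpha)\ge J(w)-\sup_\mu|(a-\alpha)(\log K\mu)|.$$

The functions $\log K\mu$ are uniformly Lipschitz in the angle. The supremum is thus at most a constant times the $L^1$ error of an empirical distribution function, and has mean $O(n^{-1/2})$.

Since $\alpha(K\mu)=\beta$, Jensen's inequality gives $J\ge0$. Equality requires $K\mu=K\alpha$, that is, $\mu=\alpha$. Choose disjoint nonempty open arcs $U_j$. By continuity and compactness, $\gamma_j=\min\{J(\mu):\mu(U_j)=0\}$ is positive.

Choose increasing integers $n_j\ge(j/\gamma_j)^2$. Set $e=1/(4n_j)$ on $U_j$ and $e=1/2$ elsewhere. For $n=n_j$ large, with probability at least $1/2$ the treated group is nonempty and misses $U_j$. The left side of (II) is then at least $(j/2-C)/\sqrt{n_j}$.

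**(c)** We build a cost for which one rare control unit moves a large amount of weight.

*The design.* Let $n_0=10$. We choose $n_j\ge n_{j-1}^3$ recursively, and put $t_j=4^{-j}$ and $s_j=n_j^{-3/4}$. Let $\mathcal X$ consist of $0$, $-1$ and the points $x_j=1/(2j-1)$, $y_j=1/(2j)$ for $j\ge1$. Set $\alpha\{x_j\}=n_{j-1}^{-2}$, $\alpha\{y_j\}=n_j^{-1}$ and $\alpha\{-1\}=1/4$, with the remaining mass at $0$.

For orthonormal vectors $u_0,u_1,\dots$ define

$$\psi(0)=0,\quad\psi(-1)=u_0,\quad\psi(y_j)=t_ju_{2j},\quad\psi(x_j)=-t_ju_0+s_j\psi(y_j)+s_j^2u_{2j-1}.$$

Put $\Psi=(1,\{\psi-\alpha(\psi)\}/8)$, and let $\theta(x,y)<1/2$ be the angle between $\Psi(x)$ and $\Psi(y)$. Take $\lambda=1$ and $c=-\log\cos\theta$, so that $k=\cos\theta$.

This cost has the required properties:

- The function $(-\log\cos\theta)^{1/4}$ increases on $(0,1]$ and its ratio to $\theta$ decreases. It is therefore subadditive, and $c^{1/4}$ is a metric.
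- The values $\psi(1/i)$ decay exponentially. Disjoint bump functions extend $\psi$ smoothly to $\mathbb R$, so $c$ is smooth and Lipschitz.
- We have $\|\sigma\|=|\sigma(\Psi/|\Psi|)|$. Reading the coordinates $u_{2j-1}$, $u_{2j}$, $u_0$ and the first coordinate in turn shows that only the zero measure annihilates $\Psi$. So Assumption 3 holds.

Since $\alpha(\Psi)=(1,0)$, equation (1) gives $h_\alpha=1/|\Psi|$. Thus $f_\alpha=F(\psi)$, where $F(u)=\frac12\log\{1+|u-\alpha(\psi)|^2/64\}$. On the unit ball, $F$ is strongly convex with a universal modulus. Put $\ell=h_a/h_\alpha\in[\kappa,1/\kappa]$. Then $N_a(\mu)=|(\mu-a)(\Psi/\ell)|$, and Lemma 1 gives $\|\ell-1\|_\infty\le CN_\alpha(a)$.

*Stage $j$.* Write $n,s,t$ for $n_j,s_j,t_j$, and take $n$ large. Constants indexed by $j$ depend only on $j$ and $n_0,\dots,n_{j-1}$. Define

$$\sigma=\delta_{x_j}+t\delta_{-1}-(1+t-s)\delta_0-s\delta_{y_j}.$$

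Then $|\sigma(\Psi)|=s^2/8$. By strong convexity, there is $\gamma_j>0$ with

$$\sigma(f_\alpha)=F(-tu_0)+tF(u_0)-(1+t)F(0)+O(s)\ge2\gamma_j.$$

Let $E=\{0,-1\}\cup\{x_i,y_i:i<j\}$. By binomial tail bounds and Chebyshev's inequality, the following hold with probability $1-O_j(1/n)$:

- the sample lies in $E\cup\{x_j,y_j\}$, and each point of $E\cup\{x_j\}$ carries a treated unit;
- $a\{0\}\ge1/4$ and $a\{y_j\}\le(\log n)/n$;
- $\sigma(\ell f_\alpha)\ge\gamma_j$.

Work on this event. If $a$ itself is feasible, then $w=a$ by Lemma 1(a). Otherwise $y_j$ is sampled, but only among controls. This has probability tending to $e^{-1/2}-e^{-1}>0$. In that case set

$$\beta=\frac{a\{y_j\}}{s\,\ell(y_j)},\qquad\tilde v=a+\beta\ell\sigma.$$

Here $\kappa n^{-1/4}\le\beta\le\kappa^{-1}n^{-1/4}\log n$. So $\tilde v$ is a positive measure on the treated points, and $N_a(\tilde v)\le\beta s^2$.

Lemma 2 with $\rho=a$ gives $N_a(w)\le C\beta s^2$. The measure $\sigma'=(w-\tilde v)/\ell$ lives on $E\cup\{x_j\}$ and therefore satisfies $|\sigma'(1)|+|\sigma'(\psi)|\le C\beta s^2$. The coordinate $u_{2j}$ gives $\sigma'\{x_j\}=O_j(\beta s)$. The vectors $(1,\psi(x))$ for $x\in E$ are linearly independent and were fixed at earlier stages, so $\|\sigma'\|_{\mathrm{TV}}=O_j(\beta s)$. Hence

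$$(w-a)(f_\alpha)=\beta\sigma(\ell f_\alpha)+\sigma'(\ell f_\alpha)\ge\beta\gamma_j/2.$$

By (3), the left side of (II) is at least $\gamma_j'n^{-1/4}-O_j(1/n)$ for some $\gamma_j'>0$. We choose $n_j$ so large that this exceeds $j/\sqrt{n_j}$. ∎

### A.5 Proof of Proposition 3

Let $w$ be the treated weights.

**An optimality condition.** Put $h=h_w$, $g=K(a/h)$ and $v=(g/h)w$. The measure $v$ has mass $\langle w/h,a/h\rangle=1$, so it is feasible. The function $k(x,y)/\{g(x)h(y)\}$ is a coupling density for $(v,a)$. Since $v/g=\xi_w$, inequality (5) gives

$$\mathrm{OT}(v,a)=-v(\log g)-a(\log h),\qquad\mathrm{OT}(v,v)\ge-2v(\log g).$$

Combining these with $S(w,a)\le S(v,a)$ gives $\mathrm{OT}(w,a)\le-w(\log h)-a(\log h)$.

The right side is the lower bound $L$ in (5) for $(w,a)$, with both functions equal to $h$. The infimum is attained for finitely supported measures, and $q\log(q/r)-q+r$ vanishes only at $q=r$. So $k(x,y)/\{h(x)h(y)\}$ is a coupling density for $(w,a)$. That is,

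$$K\{(a-w)/h\}=0\quad\text{at every atom of }w. \tag{8}$$

**Counting zeros.** The function in (8) equals $e^{-x^2/\lambda}\sum_ib_ie^{2X_ix/\lambda}$, where $b_i$ has the sign of $(a-w)\{X_i\}$. By Descartes' rule of signs, a nonzero exponential sum has no more real zeros than its coefficients, ordered by exponent, have sign changes (Pólya and Szegő, 1976, Part V). So when both groups are nonempty, the number of atoms of $w$ is at most the number of sign changes of $a-w$.

Here $\tau=0$ and $V_{\mathrm{opt}}=3/2$. Let $n_1$ be the number of treated units. Given the covariates and treatments, $\sqrt n\,\hat\tau$ is centered normal with variance

$$V_n=\frac n{n_1}+n\sum_{i:Z_i=1}\Big(w_i-\frac1{n_1}\Big)^2.$$

Convergence to $N(0,3/2)$ would give $\mathbb Ee^{-V_n/2}\to e^{-3/4}$. Since $n/n_1\to3/2$, the second term of $V_n$ would tend to zero in probability. All but $o_p(n)$ treated units would then have $w_i>1/n$, so $w$ would have $2n/3+o_p(n)$ atoms.

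The sign of $a-w$ would also be positive at controls and negative at treated units, with $o_p(n)$ exceptions. The treatment labels sorted by $X$ are iid $\mathrm{Bern}(2/3)$, so there would be $4n/9+o_p(n)$ sign changes. Since $4/9<2/3$, this is a contradiction. ∎
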